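\documentclass[onecolumn,draftcls,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Zero-Error Feedback Capacity \& Optimal Linear Strategies for Channels with Memory and Energy-Bounded Noise: The $H^\infty$ Theory of Control and Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-error feedback capacity is determined for finite-dimensional, time-invariant, Multiple Input Multiple Output (MIMO) linear channels with memory, stable or unstable. The noise is an arbitrary sequence of average power at most $N$, and an average quadratic cost of inputs and states must be at most $\kappa$ for every such sequence. The channel is taken in innovations form with zero initial state, under the usual regularity conditions of $H^\infty$ control, and $\kappa/N$ is assumed to exceed the squared optimal $H^\infty$ norm.

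A game Riccati equation separates control from coding and leaves one transfer function. The capacity is the minimum, over the minimal realizations of this function, of the sum of the positive parts of the logarithms of the singular values of the system matrix. Linear strategies achieve every smaller rate without error. At every larger rate, a causal jammer that does not know the code makes the probability of correct decoding exponentially small, even if the encoder and decoder share a secret key. The same minimum is shown to be the greatest instability that a strictly causal feedback of gain at most one can create, which is a quantitative form of the small gain theorem. Closed forms follow for MIMO channels whose state is the previous output, and for first-order autoregressive noise.
\end{abstract}

\section{Introduction}
Linear-Quadratic-Gaussian (LQG) control theory is used by Charalambous, Kourtellaris and Loyka \cite{ckl} to compute the feedback capacity of the channel
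\begin{equation}
b_i=Cb_{i-1}+Da_i+v_i,\qquad \text{with cost}\quad a_i^TRa_i+b_{i-1}^TQb_{i-1}, \label{lcm}
\end{equation}
where $a_i$ is the input, $b_i$ the output, and $v_i$ white Gaussian noise. Their optimal strategy is the sum of a controller and a signal that carries the message. The first comes from a Riccati equation and the second from water-filling. In this way a control system becomes a communication link, and any cost allowed above the LQG optimum is converted into rate.

That answer depends on the law of the noise, and the cost is bounded only in expectation. When the law is unknown or the bound must always hold, control theory replaces LQG design by $H^\infty$ design. The question addressed here is how much information can then be sent, if both the cost bound and correct decoding are required for \emph{every} noise sequence of bounded energy.

The channels considered are
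\begin{align}
&s_{i+1}=Fs_i+Ga_i+Lv_i,\qquad b_i=Hs_i+Ja_i+v_i,\qquad s_0=0, \label{plant}\\
&\sum_{i=0}^{n-1}|v_i|^2\le nN, \label{noise}\\
&\sum_{i=0}^{n-1}c(s_i,a_i)\le n\kappa,\qquad c(s,a)=a^TRa+s^TQs, \label{cost}
\end{align}
with $a_i\in\RR^q$ and $b_i,v_i\in\RR^p$. The output is fed back to the encoder. The decoder sees only the output, so in general it does not know the state.

\subsection{Contributions}
Suppose Assumptions~\ref{ass} hold and $\kappa/N$ exceeds the squared optimal $H^\infty$ norm $\alpha^*$. The following are proved.
\begin{description}
\item[i)] The zero-error feedback capacity has a single-letter formula, and linear strategies achieve all rates below it (Theorem~\ref{main}(a),(b)).
\item[ii)] An exponential strong converse holds at the same rate. Secret keys, lists of subexponential size and tolerance of errors do not raise the capacity (Theorem~\ref{main}(c)).
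\item[iii)] The capacity is the largest total instability obtainable by closing a loop of gain at most one around an explicit transfer function (Corollary~\ref{smallgain}).
\end{description}

\subsection{Literature Review}
For Gaussian noise with memory, Cover and Pombra \cite{cp} gave a multi-letter formula for feedback capacity, Kim \cite{kim} a stationary one, and Sabag, Kostina and Hassibi \cite{skh} a finite convex program. The linear codes go back to Schalkwijk and Kailath \cite{sk}, and their rate was related to instability by Elia \cite{elia}. Their optimality for rational noise spectra is established by Fay and Sabag \cite{fs} and by Su and Han \cite{sh}. Communication through partially observed LQG systems is studied by Rips and Sabag \cite{rs} and by Chen and G\"und\"uz \cite{cg}. All of these capacity results assume Gaussian statistics.

Zero-error and adversarial coding with feedback over finite alphabets begin with Shannon \cite{shannon} and Berlekamp \cite{berlekamp}. The channel $b_i=a_i+v_i$ with an energy-bounded adversary goes back to Blachman \cite{blachman}. Without feedback, its zero-error capacity is an unsolved sphere-packing problem, while its list-decoding capacity is $\frac12\log^+(\kappa/N)$; see \cite{zvjs}. Feedback capacity under norm-limited deterministic noise is the subject of the recent preprint \cite{norm}. Its full text was not available for this work, and no priority is claimed for the channel $b_i=a_i+v_i$. The subject here is the general MIMO channel with memory and a control cost. Worst-case estimation and control \emph{over} a communication link, which is a different problem, are treated in \cite{nair,mkh}.

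Several known ideas enter the proofs. The estimator in the encoder is the indefinite least-squares estimator of Hassibi, Sayed and Kailath \cite{hsk}. The jammer is a state-space version of the scale-and-babble attack described in \cite{zvjs}. The extraction of a worst-case loop from an optimal scaling follows the pattern of structured singular value theory \cite{pd}. Sums of positive logarithms of singular values, minimized over metrics, are used for autonomous systems in \cite{kmp}.

\subsection{Discussion of Methodology and Main Results}
\subsubsection{\bf Separation of Control and Coding}
Put $\alpha=\kappa/N>\alpha^*$. The game Riccati equation at level $\alpha$ splits the input into a state feedback and a free signal $u$. It turns (\ref{plant}) into a channel $y=T_\alpha u+w$, in which $u$ may use as much energy as the transformed noise $w$.

\subsubsection{\bf The Capacity Formula}
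The main result is
\begin{equation}
C_0^{FB}(\kappa,N)=\min\ \sum_j\log^+\sigma_j\begin{pmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{pmatrix}, \label{formula}
\end{equation}
where the minimum is over minimal realizations $T_\alpha(z)=\mathsf D+\mathsf C(zI-\mathsf A)^{-1}\mathsf B$. Each realization defines a jammer, and so an upper bound. The first-order conditions at a minimizing realization define a linear code of the same rate.

The converse has a difficulty with no Gaussian counterpart. A nonlinear encoder could try to make the jammer spend its energy early, and then use a noiseless channel. Lemma~\ref{budget} shows that an encoder able to do this violates (\ref{cost}) for some other noise sequence.

\subsubsection{\bf Application Example: The Unstable Scalar Channel}
Let (\ref{lcm}) be scalar, with $R=1$, $Q=0$, $D\neq0$, $|C|>1$, and require the state power to be bounded. Above their respective critical powers, the Gaussian capacity of \cite{ckl} with noise variance $N$ and the zero-error capacity are
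\[
\tfrac12\log\Big(1+\frac{D^2\kappa}{N}\Big)-\log|C|
\qquad\text{and}\qquad
\tfrac12\log\frac{D^2\kappa}{N}-\log|C|.
\]
Instability costs $\log|C|$ in both. The critical power moves from $(C^2-1)N/D^2$ to $C^2N/D^2$.

\section{Worst-Case Feedback Codes \& The Game Riccati Equation}
Logarithms are natural and $\log^+x=\max\{0,\log x\}$. For a sequence $x$, $\|x\|^2=\sum_i|x_i|^2$, and $x_{<t}$, $x_{\ge t}$ are its parts before and from time $t$. A matrix is stable if its eigenvalues lie in the open unit disc. A transfer function $T$ is a proper real rational matrix, and $Tu$ is its response to $u$ from zero state. The symbol $\oplus$ denotes a block diagonal sum.

\begin{assumptions}\label{ass}
$N>0$, $R\succ0$ and $Q\succeq0$. The pair $(F,G)$ is stabilizable, and $(Q,F)$ has no unobservable eigenvalue on the unit circle.
\end{assumptions}

\begin{definition}(Zero-error codes with feedback)\\
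An encoder of length $n$ with $M$ messages consists of Borel maps $(m,b_{<i})\mapsto a_i$, for $1\le m\le M$ and $0\le i<n$. It is $K$-admissible if, for every message and every $v$ satisfying (\ref{noise}), the constraint (\ref{cost}) holds and
\begin{equation}
\sum_{i=0}^{n-1}|s_i|^2\le Kn. \label{state}
\end{equation}
It is zero-error if some function of $b_{<n}$ returns the message for all such $v$. A rate $r$ is achievable if, for some $K$ and all large $n$, there is a $K$-admissible zero-error encoder with $M\ge e^{nr}$. The supremum of the achievable rates is $C_0^{FB}(\kappa,N)$.
\end{definition}

Condition (\ref{state}) requires the encoder to stabilize the channel. It follows from (\ref{noise}) and (\ref{cost}) when $(Q,F)$ is detectable.

\begin{remark}(Channels covered)\\
Channel (\ref{lcm}) is the case $s_i=b_{i-1}$, $F=H=C$, $G=J=D$, $L=I$. Longer output memory is obtained by enlarging the state. Also covered is every channel $b=T_aa+T_vv$ with stable $T_a,T_v$ and $T_v(\infty)=I$, that is, intersymbol interference together with colored noise. The model (\ref{plant}) is in innovations form: the state can be computed from past inputs and outputs. Costs on states that cannot be so computed are not covered.
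\end{remark}

Let $\alpha^*$ be the infimum of the numbers $\alpha>0$ for which some stabilizing linear state feedback gives $\sum_{i\ge0}c(s_i,a_i)\le\alpha\|v\|^2$ for all square summable $v$. The state feedback theorem of $H^\infty$ control is recalled next.

\begin{theorem}\cite[Ch.~9]{stoorvogel} (Game Riccati equation)\label{riccati}\\
Suppose Assumptions~\ref{ass} hold and $\alpha>\alpha^*$. Then there is a matrix $P\succeq0$ with $\Delta=\alpha I-L^TPL\succ0$ such that, writing
\[
\widetilde P=P+PL\Delta^{-1}L^TP,\qquad \Psi=R+G^T\widetilde PG,\qquad \Gamma=-\Psi^{-1}G^T\widetilde PF,
\]
the equation $P=Q+F^T\widetilde PF-\Gamma^T\Psi\Gamma$ holds, and both $F+G\Gamma$ and $\widetilde F=(I+L\Delta^{-1}L^TP)(F+G\Gamma)$ are stable.
\end{theorem}

Define the transformed input and noise by
\begin{equation}
u_i=\Psi^{1/2}(a_i-\Gamma s_i),\qquad w_i=\Delta^{1/2}v_i-\Delta^{-1/2}L^TP(Fs_i+Ga_i). \label{uw}
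\end{equation}
Given $s_i$, the pairs $(a_i,v_i)$ and $(u_i,w_i)$ determine each other. Put $\widetilde H=H+\Delta^{-1}L^TPF$ and $\widetilde J=J+\Delta^{-1}L^TPG$. Let $T_\alpha$ be the transfer function with the realization, not necessarily minimal or stable,
\begin{equation}
\begin{pmatrix}\mathsf A_\alpha&\mathsf B_\alpha\\ \mathsf C_\alpha&\mathsf D_\alpha\end{pmatrix}
=\begin{pmatrix}F-LH+(G-LJ)\Gamma&(G-LJ)\Psi^{-1/2}\\ \Delta^{1/2}(\widetilde H+\widetilde J\Gamma)&\Delta^{1/2}\widetilde J\Psi^{-1/2}\end{pmatrix}. \label{Talpha}
\end{equation}

\begin{lemma}(Separation)\label{sep}\\
Under the conditions of Theorem~\ref{riccati}, every trajectory of (\ref{plant}) has the following properties.\\
(a) At each time,
\begin{equation}
c(s_i,a_i)+s_{i+1}^TPs_{i+1}-s_i^TPs_i-\alpha|v_i|^2=|u_i|^2-|w_i|^2. \label{square}
\end{equation}
(b) For a constant $c_1$ independent of the horizon, which may be infinite,
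\begin{equation}
\|s\|^2+\|a\|^2+\|v\|^2\le c_1\big(\|u\|^2+\|w\|^2\big). \label{gain}
\end{equation}
(c) There is a causal and causally invertible linear map $b\mapsto y$ such that $y=T_\alpha u+w$.
\end{lemma}
\begin{proof}
(a) With $x=Fs_i+Ga_i$, completing the square in $v_i$ gives $s_{i+1}^TPs_{i+1}-\alpha|v_i|^2=x^T\widetilde Px-|w_i|^2$. Completing the square in $a_i$ gives $c(s_i,a_i)+x^T\widetilde Px=s_i^TPs_i+|u_i|^2$.

(b) When $(u,w)$ is regarded as the input, the state matrix is the stable matrix $\widetilde F$.

(c) Substitution gives $s_{i+1}=\mathsf A_\alpha s_i+\mathsf B_\alpha u_i+Lb_i$ and $\Delta^{1/2}b_i=\mathsf C_\alpha s_i+\mathsf D_\alpha u_i+w_i$. Set $\hat s_0=0$, $\hat s_{i+1}=\mathsf A_\alpha\hat s_i+Lb_i$ and $y_i=\Delta^{1/2}b_i-\mathsf C_\alpha\hat s_i$.
\end{proof}

\section{Realizations of Least Expansion \& The Small Gain Theorem}
In this section $T$ is any $p\times q$ transfer function, and $d$ is its McMillan degree. A realization is identified with its system matrix $\bT=\left(\begin{smallmatrix}\mathsf A&\mathsf B\\ \mathsf C&\mathsf D\end{smallmatrix}\right)$.

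\begin{definition}(Expansion)\\
The expansion of a matrix $\bT$ with singular values $\sigma_j$ is $\ex(\bT)=\sum_j\log^+\sigma_j$. The expansion $\cE(T)$ of $T$ is the infimum of $\ex(\bT)$ over the minimal realizations $\bT$ of $T$.
\end{definition}

For $\gamma>0$, the minimal realizations of $\gamma T$ are the matrices $\bT(I_d\oplus\gamma I_q)$. Each singular value changes by a factor between $1$ and $\gamma$, so
\begin{equation}
|\cE(\gamma T)-\cE(T)|\le(d+q)|\log\gamma|. \label{scale}
\end{equation}

The next theorem produces signals whose volume grows at rate $\cE(T)$. Up to a fixed initial amount, the energy of their inputs is covered by that of their strictly earlier outputs.

\begin{theorem}(Optimal realization and its modes)\label{modes}\\
The infimum $\cE(T)$ is attained. Moreover, there are a minimizing realization $\bT$, an integer $0\le k\le d+\min\{p,q\}$, and matrices $\Lambda\in\RR^{k\times k}$, $X\in\RR^{d\times k}$, $U\in\RR^{q\times k}$, $Y\in\RR^{p\times k}$ such that, with $W=I-X^TX$,
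\begin{align}
&\bT\binom XU=\binom{X\Lambda}{Y},\qquad \log|\det\Lambda|=\cE(T), \label{m1}\\
&W\succeq U^TU,\qquad \Lambda^TW\Lambda-W=Y^TY-U^TU. \label{m2}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-modes}.
\end{proof}

The bounded real lemma \cite{brl} states that a transfer function is stable with $H^\infty$ norm at most one if and only if it has a realization that is a contraction, and that this realization can be taken minimal. So $\cE(T)=0$ exactly for such functions. The following corollary gives the meaning of a positive value.

\begin{corollary}(Quantitative small gain theorem)\label{smallgain}\\
Let $\Phi$ range over the stable, strictly proper $q\times p$ transfer functions with $\|\Phi\|_\infty\le1$. Let $\lambda_j(\Phi)$ be the eigenvalues of the loop $y=Tu$, $u=\Phi y$, formed from minimal realizations. Then
\[
\max_\Phi\sum_j\log^+|\lambda_j(\Phi)|=\cE(T).
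\]
\end{corollary}
\begin{proof}
By the bounded real lemma applied to $z\Phi(z)$, these $\Phi$ are the systems $(u_{i+1},\xi_{i+1})=\mathbf K(y_i,\xi_i)$ with $\mathbf K$ a contraction. Hidden modes of such a realization have modulus at most one and do not affect the sum. The loop has state matrix $(I_d\oplus\mathbf K)(\bT\oplus I)$, whose expansion is at most $\ex(\bT)$. Weyl's inequalities between products of eigenvalues and of singular values \cite[Sec.~3.3]{hj} give the upper bound.

For equality, put $V=(W-U^TU)^{1/2}$. By (\ref{m2}), $|Y\theta|^2+|V\theta|^2=|U\Lambda\theta|^2+|V\Lambda\theta|^2$ for all $\theta$. Hence some contraction satisfies $\mathbf K\binom YV=\binom UV\Lambda$. The stack of $X,U,V$ has orthonormal columns. By (\ref{m1}), they span an invariant subspace of the loop, on which it acts as $\Lambda$.
\end{proof}

\begin{remark}(Computation)\\
In terms of exterior powers, $\ex(\bT)=\max_{j\ge0}\log\|\wedge^j\bT\|$. By the three lines theorem, $\ex\big((e^{-\tau E}\oplus I)\bT(e^{\tau E}\oplus I)\big)$ is convex in $\tau$ for every symmetric $E$. Up to an orthogonal change of state, any two minimal realizations are joined by such a curve. Thus (\ref{formula}) is a geodesically convex problem in one $d\times d$ positive definite matrix, and every local minimum is global.
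\end{remark}

\section{Zero-Error Feedback Capacity of Linear Channel Models \& The $H^\infty$ Theory}

\begin{theorem}(Zero-error feedback capacity)\label{main}\\
Consider (\ref{plant})--(\ref{cost}) under Assumptions~\ref{ass}, and suppose $\alpha=\kappa/N>\alpha^*$.\\
(a) $C_0^{FB}(\kappa,N)=\cE(T_\alpha)$.\\
(b) Every rate below $\cE(T_\alpha)$ is achieved by strategies $a_i=\Gamma s_i+\Psi^{-1/2}u_i$, where $u_i$ is a linear function of the past outputs and of a message point whose dimension does not depend on $n$.\\
(c) Fix $K$ and $\epsilon>0$. For all large $n$ there is a randomized jammer, which chooses $v_i$ after observing $a_0,\ldots,a_i$ and does not depend on the code, with the following property. Let the message be uniform on $M$ values. Let the encoder and decoder share an independent random key, and let the encoder be $K$-admissible for each value of the key. Then the jammer always satisfies (\ref{noise}), and any decoded list of at most $M'$ messages contains the true one with probability at most
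\[
\frac{M'}{M}\,e^{n(\cE(T_\alpha)+\epsilon)}.
\]
\end{theorem}
\begin{proof}
Parts (b) and (c) are proved in Section~\ref{coding}. Together they give (a).
\end{proof}

\begin{corollary}(MIMO channels whose state is the previous output)\\
Consider (\ref{lcm}) under the conditions of Theorem~\ref{main}. Let $\mu_j$ be the eigenvalues of $(R+D^T\widetilde PD)^{-1}D^T(\alpha I+\widetilde P)D$. Then
\[
C_0^{FB}(\kappa,N)=\tfrac12\sum_j\log^+\mu_j.
\]
The number of positive terms equals the number of positive eigenvalues of $\alpha D^TD-R$. In particular it does not depend on $C$ or $Q$.
\end{corollary}
\begin{proof}
Here $\mathsf B_\alpha=0$, so $T_\alpha$ is the constant $\mathsf D_\alpha=\alpha\Delta^{-1/2}D\Psi^{-1/2}$. Since $\alpha^2\Delta^{-1}=\alpha I+\widetilde P$, its squared singular values are the $\mu_j$. Also $\mathsf D_\alpha^T\mathsf D_\alpha-I=\Psi^{-1/2}(\alpha D^TD-R)\Psi^{-1/2}$, and the last claim follows from the law of inertia.
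\end{proof}

\begin{example}(Closed forms)\\
{\bf (a) Scalar channel (\ref{lcm}) with $R=1$, $Q=0$, $D\ne0$.} If $|C|<1$, then $\alpha^*=0$, $P=0$ and $\mu=\alpha D^2$. If $|C|>1$, then $\alpha^*=C^2/D^2$, and for larger $\alpha$ one finds $P=(C^2-1)/(D^2-1/\alpha)$ and $\mu=\alpha D^2/C^2$. By monotonicity in $\kappa$, no positive rate is achievable when $\kappa\le C^2N/D^2$.

{\bf (b) Intersymbol interference and colored noise.} If $F$ is stable, $Q=0$ and $R=I$, then $\alpha^*=0$ and $P=0$. Writing the channel as $b=T_aa+T_vv$, the capacity for every $\kappa>0$ is $\cE\big(\sqrt\alpha\,T_v^{-1}T_a\big)$.

{\bf (c) Autoregressive noise.} Let $b_i=a_i+z_i$, where $z_i+\beta z_{i-1}=v_i$ and $0<|\beta|<1$. The minimal realizations of $T_\alpha$ are $\left(\begin{smallmatrix}0&g\\h&\sqrt\alpha\end{smallmatrix}\right)$ with $gh=\beta\sqrt\alpha$. They satisfy $\sigma_1\sigma_2=|\beta|\sqrt\alpha$ and $\sigma_1\ge\sqrt\alpha$, so $\sigma_2<1$. The value of $\sigma_1$ is least when the Frobenius norm is least, that is, when $|g|=|h|$. Therefore
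\[
C_0^{FB}(\kappa,N)=\log^+\frac{\sqrt\alpha+\sqrt{\alpha+4|\beta|\sqrt\alpha}}{2}.
\]
\end{example}

\section{Relations Between Expansion and Coding Theorems}\label{coding}

\subsection{The Direct Part}

\begin{lemma}(Linear codes for the reduced channel)\label{code}\\
Let $T$, $d$, $k$ be as in Theorem~\ref{modes}. There are constants $c_0,c_2$ such that, for all $n\ge2d$ and $\rho\ge1$, the channel $y=Tu+w$ has a linear feedback code of length $n$ with at least $e^{(n-2d)\cE(T)}(c_2\rho)^{-k}$ messages and the following properties.\\
(i) $\|u\|^2\le\|w\|^2+c_0$ for every message and every $w$.\\
(ii) The message is decoded correctly whenever $\|w\|\le\rho$.
\end{lemma}
\begin{proof}
\emph{Open-loop signals.} Use the realization of Theorem~\ref{modes}, which is controllable and observable. For $\theta\in\RR^k$, let $\bar u(\theta)$ be an input, linear in $\theta$, that steers the state from $0$ to $X\theta$ in $d$ steps and continues with $\bar u_{d+j}=U\Lambda^j\theta$. Let $\bar y(\theta)=T\bar u(\theta)$. By (\ref{m1}), the state at time $d+j$ is $X\Lambda^j\theta$ and $\bar y_{d+j}=Y\Lambda^j\theta$. Define
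\[
\phi_t(\theta)=c_0|\theta|^2+\sum_{i<t}\big(|\bar y_i(\theta)|^2-|\bar u_i(\theta)|^2\big).
\]
Choose $c_0\ge1$ so large that $\phi_t(\theta)\ge|\theta|^2+|\bar u_t(\theta)|^2$ for $t<d$, and $\phi_d(\theta)\ge|\theta|^2+\theta^TW\theta$. Telescoping (\ref{m2}) gives
\begin{equation}
\phi_{d+j}(\theta)\ge|\theta|^2+(\Lambda^j\theta)^TW\Lambda^j\theta,\qquad j\ge0. \label{phi}
\end{equation}
Since $W\succeq U^TU$, it follows that $\phi_t(\theta)\ge|\theta|^2+|\bar u_t(\theta)|^2$ for all $t$.

\emph{Encoder.} The message is a point $\theta$ of the unit ball of $\RR^k$. The input at time $t$ is $u_t(\theta)=\bar u_t(\theta-\hat\theta_t)$, where $\hat\theta_t$ minimizes
\[
\Pi_t(\vartheta)=c_0|\vartheta|^2+\sum_{i<t}\big(|y_i-(Tu(\vartheta))_i|^2-|u_i(\vartheta)|^2\big),\qquad\vartheta\in\RR^k.
\]
Here $y_{<t}$, and with it $\hat\theta_0,\ldots,\hat\theta_{t-1}$, is held fixed. The quadratic part of $\Pi_t$ is the positive definite form $\phi_t$. So $\hat\theta_t$ is unique and linear in $y_{<t}$, and
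\[
\Pi_t(\vartheta)=\Pi_t(\hat\theta_t)+\phi_t(\vartheta-\hat\theta_t).
\]
If $\Pi_t\ge0$, this gives $\Pi_t(\vartheta)\ge|u_t(\vartheta)|^2$ for all $\vartheta$, and hence $\Pi_{t+1}\ge0$. As $\Pi_0\ge0$, induction yields $\Pi_n(\theta)\ge0$, which implies (i).

\emph{Message points.} Define the norm $|\theta|_*^2=|\theta|^2+\|\bar y_{<n}(\theta)\|^2$. Suppose two points $\theta,\theta'$ of the unit ball produce the same output, with noises of norm at most $\rho$. Their inputs differ by $\bar u(\theta-\theta')$, so $\|\bar y_{<n}(\theta-\theta')\|\le2\rho$ and $|\theta-\theta'|_*<3\rho$. Take as message points a maximal subset of the unit ball with pairwise distances at least $3\rho$ in this norm. Then (ii) holds.

To count the points, put $j=n-2d$ and write
\[
|\Lambda^j\theta|^2=|X\Lambda^j\theta|^2+(\Lambda^j\theta)^TW\Lambda^j\theta.
\]
By (\ref{phi}), the second term is at most $c_0|\theta|_*^2$. By observability, the state $X\Lambda^j\theta$ is a fixed linear function of the inputs and outputs at times $n-d,\ldots,n-1$. Also $\|\bar u_{<n}(\theta)\|^2\le c_0|\theta|_*^2$, because $\phi_n\ge0$. Hence $|\Lambda^j\theta|\le(c_2/3)|\theta|_*$ for a constant $c_2$. A ball of radius $3\rho$ in the norm $|\cdot|_*$ therefore has at most $(c_2\rho)^k|\det\Lambda|^{-j}$ times the volume of the Euclidean unit ball. By maximality, such balls around the message points cover the unit ball, and the count follows.
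\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Fix $\delta\in(0,1)$. Take the code of Lemma~\ref{code} for $\sqrt{1-\delta}\,T_\alpha$, and let $u$ be its input multiplied by $\sqrt{1-\delta}$. Apply $a_i=\Gamma s_i+\Psi^{-1/2}u_i$. This is possible because the encoder can compute $s_i$ and $y_{<i}$. Then $\|u\|^2\le(1-\delta)\|w\|^2+c_0$. Summing (\ref{square}) and using (\ref{noise}) gives
\[
0\le\sum_{i<n}c(s_i,a_i)\le n\kappa+c_0-\delta\|w\|^2.
\]
Thus $\|w\|^2\le(n\kappa+c_0)/\delta$. Take this number as $\rho^2$. Decoding is then always correct, and (\ref{gain}) gives (\ref{state}).

If $\delta\|w\|^2\ge c_0$, the cost is at most $n\kappa$. Otherwise (\ref{gain}) bounds the cost by a constant, which is below $n\kappa$ for large $n$. The rate is at least $\cE(\sqrt{1-\delta}\,T_\alpha)-O(n^{-1}\log n)$. Let $\delta\to0$ and use (\ref{scale}).
\end{proof}

\subsection{The Converse Part}
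Fix $K$ and $\delta>0$. Constants in this subsection depend only on the channel, the cost, $\kappa$, $N$, $K$ and $\delta$. Put $T'=\sqrt{1+\delta}\,T_\alpha$ and $u'=u/\sqrt{1+\delta}$, so that $y=T'u'+w$.

Let $\bT$ be a minimizing realization of $T'$, of state dimension $d$. Let $\Omega$ be obtained from $\bT\bT^T$ by replacing each eigenvalue $x$ by $1/\max\{1,x\}$, and let $Z=(I-\Omega)^{1/2}$. Then
\[
\bT^T\Omega\bT\preceq I,\qquad \det\Omega=e^{-2\cE(T')}.
\]

\emph{One step of the jammer.} The jammer keeps a vector $e_i\in\RR^d$, with $e_0=0$. From the inputs and its own past noise it knows $s_i$ and $u_i'$. Using a random vector $\eta_i\in\RR^{d+p}$ specified below, it computes
\begin{equation}
\zeta_i=\bT\binom{e_i}{u_i'},\qquad \nu_i=Z\zeta_i+\eta_i,\qquad \binom{e_{i+1}}{-w_i}=\zeta_i-Z\nu_i. \label{jam}
\end{equation}
It then applies the noise $v_i$ that corresponds to $w_i$ in (\ref{uw}).

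This rule has two properties. First, if $x_i$ is the state of $\bT$ driven by $u'$, then
\[
\binom{x_{i+1}-e_{i+1}}{y_i}=\bT\binom{x_i-e_i}{0}+Z\nu_i.
\]
So the outputs $y$, and hence $b$, are a fixed causal function of $\nu$. Second, $\zeta_i-Z\nu_i=\Omega\zeta_i-Z\eta_i$. Since $Z$ and $\Omega$ commute and $Z^2+\Omega=I$,
\begin{equation}
|e_{i+1}|^2+|w_i|^2+\nu_i^T\Omega\nu_i=\zeta_i^T\Omega\zeta_i+|\eta_i|^2\le|e_i|^2+|u_i'|^2+|\eta_i|^2. \label{balance}
\end{equation}

\emph{Choice of the random vectors.} Let $\ell=\lceil\sqrt n\rceil$, $j_n=\lfloor n/\ell\rfloor-2$, $n'=j_n\ell$ and $d'=\ell(d+p)$. Then $j_n\le\sqrt n$ and $2\ell\le n-n'<3\ell$. Divide the times before $n'$ into blocks $j=0,\ldots,j_n-1$ of length $\ell$. In block $j$, the vectors $\eta_i$ are drawn jointly and uniformly from the ball of radius $\rho_j$ in $\RR^{d'}$, where
\[
\rho_0=1,\qquad \rho_{j+1}^2=1+\sum_{j\ell\le i<(j+1)\ell}\nu_i^T\Omega\nu_i.
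\]
Thus the energy saved in one block is spent in the next. Summing (\ref{balance}) gives, for $j<j_n$ and $j\ell\le t\le(j+1)\ell$,
\begin{equation}
\|w_{<t}\|^2+\sum_{j\ell\le i<t}\nu_i^T\Omega\nu_i\le\frac{\|u_{<t}\|^2}{1+\delta}+\sqrt n. \label{bank}
\end{equation}
At time $n'$ the jammer stops using (\ref{jam}). It draws the remaining noise $v_{\ge n'}$ uniformly from the unit ball of $\RR^{(n-n')p}$.

\begin{lemma}(The jammer cannot be exhausted)\label{budget}\\
For all large $n$, for every $K$-admissible encoder, every message and every outcome of the $\eta_i$, the jammer satisfies $\|v_{<n'}\|^2\le nN-1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
By Lemma~\ref{budget}, (\ref{noise}) holds. Admissibility then gives $\|u\|^2+\|b\|^2=O(n)$. By (\ref{bank}), the radii $\rho_0,\ldots,\rho_{j_n}$ and the norm $\|b\|$ are all at most some $\bar\rho=O(\sqrt n)$.

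The decoder's observation is a fixed function of $\xi=(\nu_{<n'},b_{\ge n'})$. Fix the message and the key. Each $\nu_i$ equals $\eta_i$ plus a function of $\nu_{<i}$. Each $b_i$ with $i\ge n'$ equals $v_i$ plus a function of the earlier coordinates of $\xi$. Such triangular shifts preserve Lebesgue measure. Let $\omega$ and $\omega'$ be the volumes of the unit balls of $\RR^{d'}$ and $\RR^{(n-n')p}$. The density of $\xi$ is then at most
\[
\bar p(\xi)=\frac{\mathbf 1\{\|b_{\ge n'}\|\le\bar\rho\}}{\omega'}\prod_{j=0}^{j_n-1}\frac{\mathbf 1\{\rho_{j+1}\le\bar\rho\}}{\omega\,\rho_j^{d'}}.
\]
The radii are functions of $\xi$, so $\bar p$ depends on neither the message nor the key. For each key and each $\xi$, the list has at most $M'$ members. The probability that it contains the message is therefore at most $(M'/M)\int\bar p$.

Since $\rho_0=1$, the product $\prod_j\rho_j^{-d'}$ is at most $\bar\rho^{\,d'}\prod_j\rho_{j+1}^{-d'}$ on the support of $\bar p$. After this replacement the integral factors over the blocks. In polar coordinates, each block contributes at most
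\[
(\det\Omega)^{-\ell/2}\int_0^{\bar\rho}\frac{d'\,r^{d'-1}}{(1+r^2)^{d'/2}}\,dr\le e^{\ell\cE(T')}(1+d'\log\bar\rho).
\]
Consequently
\[
\int\bar p\le\bar\rho^{\,3\ell p+d'}(1+d'\log\bar\rho)^{j_n}e^{n'\cE(T')}\le\exp\big(n\cE(T')+O(\sqrt n\log n)\big).
\]
By (\ref{scale}), $\delta$ can be chosen so that $\cE(T')\le\cE(T_\alpha)+\epsilon/2$.
\end{proof}

\section{Conclusion}
The dual role of feedback strategies found in \cite{ckl}, to control and to communicate, persists without any statistical model of the noise. For linear channels in innovations form, above the optimal $H^\infty$ level, the control part is the central $H^\infty$ controller. The rate that can be added to it without error is the least expansion of the transfer function (\ref{Talpha}). Costs on states hidden from the encoder, and decoders whose measurements are not fed back, are not treated here.

\appendices
\section{Proof of Theorem~\ref{modes}}\label{app-modes}
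The realizations of $T$ with state dimension $d$ form a closed set, because they are defined by prescribing the Markov parameters. All of them are minimal. Since $\ex(\bT)\ge\log\|\bT\|$, the sublevel sets of $\ex$ on this set are compact, and the infimum is attained.

For an integer $r\ge1$, consider the smooth function
\[
f_r(\bT)=\frac1{2r}\log\det\big(I+(\bT^T\bT)^r\big),\qquad 0\le f_r-\ex\le\frac{(d+q)\log2}{2r}.
\]
It has a minimizer $\bT_r$ on the same set, and all the $\bT_r$ lie in one compact set. Write a singular value decomposition $\bT_r=\sum_j\sigma_jh_jg_j^T$, with $d+\min\{p,q\}$ terms and orthonormal families $g_j$ and $h_j$. Let $g_j^x,h_j^x$ be their first $d$ coordinates, and put $t_j=\sigma_j^{2r}/(1+\sigma_j^{2r})$.

The derivative of $f_r$ at $\bT_r$ in a direction $\dot\bT$ is
\[
\sum_j\frac{\sigma_j^{2r-1}}{1+\sigma_j^{2r}}\,h_j^T\dot\bT g_j.
\]
Changes of state coordinates give the directions $\dot\bT=\bT_r(E\oplus0)-(E\oplus0)\bT_r$, with $E\in\RR^{d\times d}$ arbitrary. The derivative vanishes in all of them, which says that
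\begin{equation}
\sum_jt_j\,g_j^x(g_j^x)^T=\sum_jt_j\,h_j^x(h_j^x)^T. \label{balanced}
\end{equation}
Let $r\to\infty$ along a subsequence on which all $\sigma_j,t_j,g_j,h_j$ converge, and keep the same names for the limits. The limit $\bT$ minimizes $\ex$, and (\ref{balanced}) still holds. Moreover $0\le t_j\le1$, with $t_j=1$ if $\sigma_j>1$ and $t_j=0$ if $\sigma_j<1$.

Keep the $k$ indices with $\sigma_j\ge1$, and let $\Sigma$ and $\Theta$ be the diagonal matrices of their $\sigma_j$ and $t_j$. Let $\binom XU$ have columns $\sqrt{t_j}\,g_j$, and let $\binom{X'}{Y'}$ have columns $\sqrt{t_j}\,h_j$. Then
\[
\bT\binom XU=\binom{X'}{Y'}\Sigma,\qquad X^TX+U^TU=X'^TX'+Y'^TY'=\Theta.
\]
By (\ref{balanced}), $XX^T=X'X'^T$. Hence $X'=XO$ for an orthogonal $k\times k$ matrix $O$. Set $\Lambda=O\Sigma$ and $Y=Y'\Sigma$. This gives (\ref{m1}).

Next, $W-U^TU=I-\Theta\succeq0$. Among the retained indices, $t_j<1$ implies $\sigma_j=1$, so $\Sigma(I-\Theta)\Sigma=I-\Theta$. Therefore
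\[
\Lambda^TW\Lambda=\Sigma(I-X'^TX')\Sigma=I-\Theta+Y^TY=W-U^TU+Y^TY,
\]
which proves (\ref{m2}). \hfill$\square$

\section{Proof of Lemma~\ref{budget}}\label{app-budget}
Fix the encoder, the message and the $\eta_i$. The encoder is defined on all output sequences, so the run $(s_i,a_i,v_i,u_i,w_i)$, $i<n'$, is well defined. Suppose that $\|v_{<n'}\|^2>nN-1$.

\emph{Step 1: a second noise sequence.} For $0\le t<n'$ and $0\le\lambda\le1$, let $\mathcal T^{t,\lambda}$ be the infinite trajectory of (\ref{plant}) whose transformed signals are $(u_i,w_i)$ for $i<t$, $\lambda(u_t,w_t)$ at time $t$, and zero afterwards. By (\ref{gain}) it is square summable.

These trajectories form a continuous path, since $\mathcal T^{t,1}=\mathcal T^{t+1,0}$. The path starts at the zero trajectory, and it ends at a trajectory whose noise begins with $v_{<n'}$. So for some $(t,\lambda)$, fixed from now on, the noise $\tilde v$ of $\mathcal T^{t,\lambda}$ satisfies
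\[
\|\tilde v\|^2=nN-1.
\]
After time $t$ this noise has the form $\tilde v_{t+1+j}=\Delta^{-1}L^TP(F+G\Gamma)\widetilde F^jx$ for some vector $x$. Such sequences form a fixed finite-dimensional space of exponentially decaying sequences. As $t+1\le n'$, it follows that
\begin{equation}
\|\tilde v_{\ge n'+\ell}\|^2=O(\varrho^\ell n)\qquad\text{for a constant }\varrho<1. \label{tail}
\end{equation}

\emph{Step 2: an upper bound on its cost.} Run the same encoder, with the same message, against $\tilde v$. Since $\tilde v_{<t}=v_{<t}$, the inputs $a_0,\ldots,a_t$ are unchanged. The noise satisfies (\ref{noise}), so this run satisfies (\ref{cost}) and (\ref{state}). Hence at some time $\tau$ with $n'+\ell\le\tau<n$, its state $s'_\tau$ obeys $|s'_\tau|^2\le Kn/\ell$.

From time $\tau$ on, replace the encoder by the stabilizing feedback $a=\Gamma s$. This gives a square summable trajectory $\mathcal T'$ with noise $\tilde v$. Let $\mathsf c'$ be its total cost. Summing (\ref{square}) from time $\tau$, where the transformed input is zero, and using (\ref{tail}),
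\begin{equation}
\mathsf c'\le n\kappa+(s'_\tau)^TPs'_\tau+\alpha\|\tilde v_{\ge\tau}\|^2\le n\kappa+O(\sqrt n). \label{upper}
\end{equation}

\emph{Step 3: a lower bound on its cost.} By (\ref{square}), every square summable trajectory from zero state has total cost $\alpha\|v\|^2+\|u\|^2-\|w\|^2$.

Let $(\check u,\check w)$ be the transformed signals of the difference $\mathcal T'-\mathcal T^{t,\lambda}$. This difference has zero noise and nonnegative cost, so $\|\check u\|^2\ge\|\check w\|^2$. It vanishes before time $t$, and its state at time $t$ is zero. Thus
\[
\check u_t=(1-\lambda)u_t,\qquad \check w_t=-\Delta^{-1/2}L^TPG\Psi^{-1/2}\check u_t.
\]
Because $\Psi\succeq G^TPL\Delta^{-1}L^TPG$, it follows that $|\check w_t|\le(1-\lambda)|u_t|$.

The transformed signals of $\mathcal T^{t,\lambda}$ and of the difference overlap only at time $t$. Put $\pi_i=\|u_{<i}\|^2-\|w_{<i}\|^2$. Expanding the squares gives
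\begin{align*}
\mathsf c'-\alpha\|\tilde v\|^2
&\ge\pi_t+\lambda^2\big(|u_t|^2-|w_t|^2\big)+2\lambda(1-\lambda)\big(|u_t|^2-|u_t||w_t|\big)\\
&\ge(1-\lambda)\pi_t+\lambda\pi_{t+1},
\end{align*}
where the second line uses $2(x^2-xy)\ge x^2-y^2$.

Let $\delta'=\delta/(2+\delta)$. By (\ref{bank}),
\[
\pi_i\ge\delta'\big(\|u_{<i}\|^2+\|w_{<i}\|^2\big)-2\sqrt n,\qquad i\le n'.
\]
Use this for $i=t$ and $i=t+1$, together with $\lambda\ge\lambda^2$, and apply (\ref{gain}) to $\mathcal T^{t,\lambda}$. The result is
\[
\mathsf c'\ge\Big(\alpha+\frac{\delta'}{c_1}\Big)\|\tilde v\|^2-2\sqrt n=n\kappa+\frac{\delta'N}{c_1}\,n-O(\sqrt n).
\]
This contradicts (\ref{upper}) for large $n$. None of the constants depends on the encoder, the message or the $\eta_i$. \hfill$\square$

\end{document}
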